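# Crowdsourcing with Constraints at the Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowdsourced labels can be fused more reliably when some pairs of data are known to share a class, or known not to. The existing guarantee for this problem, due to Traganitis and Giannakis, holds on an event where maximum likelihood already labels every datum correctly without constraints. This work determines how much the constraints reduce the probability of error. We identify an error exponent for each datum, attain it in polynomial time with unknown annotators, and prove a matching minimax lower bound. The dataset may be arbitrarily large, and the only condition on the constraints is that cannot-link degrees be subexponential in the information supplied by the crowd. We also show that this condition cannot be dropped, and that the mean-field update misses the optimal exponent for every constraint weight.

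## 1 Introduction

Crowdsourcing replaces one expert by many inexpensive annotators, whose noisy responses must be fused into one label per datum. Often more is known than the responses. Two images may come from the same track, or two records from different people. Such knowledge takes the form of *must-link* and *cannot-link* constraints.

Traganitis and Giannakis [1] added these constraints to a variational Bayes algorithm, and bounded its label and parameter errors. Their theorem shows that constraints make the label posteriors more concentrated. However, it holds on an event where the likelihood of every datum already favors the true class. It therefore does not quantify how many errors the constraints correct, and it is vacuous once the dataset is large enough for the crowd to make mistakes.

The present work treats that regime as well. Our contributions are as follows.

(i) We replace the mean-field label step by an exact one, and prove finite-sample label and parameter bounds in which constraints *multiply* the error exponent (Thm. 2).

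(ii) We show that the exponent is minimax optimal (Thm. 4), that mean field does not attain it (Thm. 1), and that our degree condition cannot be dropped (Prop. 5).

(iii) We obtain the exponent in closed form when the queried pairs are chosen in advance, on any graph (Thm. 6).

**Notation:** Bold letters denote vectors and calligraphic letters denote sets or events. We write $[K]=\{1,\dots,K\}$, $\mathbb 1(\cdot)$ for an indicator, and $\psi$ for the digamma function.

## 2 Problem formulation and preliminaries

There are $N$ data with labels $\mathbf y\in[K]^N$, $K\ge2$, and $\pi_k^*$ is the fraction of data in class $k$. Annotator $m\in[M]$ answers datum $n$ with probability $\mu_m>0$. The answer $\check y_n^{(m)}$ then equals $j$ with probability $\gamma^{*(m)}_{y_n,j}$, where all $\gamma^{*(m)}_{k,j}\ge\rho>0$. A missing answer is recorded as $0$, and all $MN$ entries are independent. Let $\bar\mu=\sum_m\mu_m$, and let $P_k$ be the law of the response vector $\check{\mathbf y}_n$ of a datum in class $k$.

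We are also given $N_C$ must-link or cannot-link constraints. Let $\mathcal F$ be the set of labelings that satisfy them, and assume $\mathbf y\in\mathcal F$. The constraints may depend on $\mathbf y$ in any way, but not on the responses.

Define
$$
\phi_s(k,\ell)=-\ln\sum_{\mathbf x}P_k(\mathbf x)^{1-s}P_\ell(\mathbf x)^s,\qquad
B=\min_{k\ne\ell}\phi_{1/2}(k,\ell),
$$
and assume $B>0$. The Chernoff informations between two classes and between two labelings are
$$
\mathrm{Ch}_{k\ell}=\max_{s\in[0,1]}\phi_s(k,\ell),\qquad
\mathrm{Ch}(\mathbf y,\mathbf z)=\max_{s\in[0,1]}\sum_{n}\phi_s(y_n,z_n).
$$
Our results are expressed through
$$
I_n=I_n(\mathbf y)=\min_{\mathbf z\in\mathcal F:\,z_n\ne y_n}\mathrm{Ch}(\mathbf y,\mathbf z),\qquad
R(\mathbf y)=\frac1N\sum_n e^{-I_n(\mathbf y)}. \tag{1}
$$
The minimum is over a nonempty set, since permuting the classes preserves $\mathcal F$.

Taking $s=1/2$ shows that $\mathrm{Ch}(\mathbf y,\mathbf z)$ is at least $B$ times the number of changed labels. Moving datum $n$ to class $\ell$ forces a change in its $N_{{\rm ML},n}$ must-link neighbors and in its $N_{{\rm CL},n,\ell}$ cannot-link neighbors of class $\ell$. Hence
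$$
I_n\ge\Big(1+N_{{\rm ML},n}+\min_{\ell\ne y_n}N_{{\rm CL},n,\ell}\Big)B. \tag{2}
$$

### 2.1 Prior works

The response model is that of Dawid and Skene [2], and its variational treatment is from [3]. Zhang et al. [4] analyzed EM with a spectral initialization. The bounds of [1] follow that analysis, and we know of no later improvement of the constrained bound.

Without constraints, Gao, Lu and Zhou [5] showed under regularity conditions that the minimax error rate is $\exp(-(1+o(1))\min_{k\neq\ell}\mathrm{Ch}_{k\ell})$, and that plug-in rules attain it. Analogous results hold for other mixtures [6]. Recovery of labels from noisy edge and vertex observations is studied in [7–9], where the rates are powers of the edge noise. Here the edges are exact, and the remaining error is governed by an unknown vertex channel.

Several of our tools are known. Merging must-linked data inside EM appears in [10], and hard labels with Bayesian parameter updates in [11]. We use the flipping argument of [7], a summability condition of the type in [12], and the tilting method used in [5]. The lower bounds also use Assouad's method and mixtures of hypotheses [13]. Adding constraints one at a time and repairing the solution resembles iterative compression [14]. Local repair of cannot-link violations is also used in [15].

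## 3 Variational inference for crowdsourcing

We first recall the algorithm of [1], and then show why its label step has to change.

### 3.1 Variational EM with constraints

The class probabilities and the rows of the confusion matrices receive Dirichlet priors with parameters $\alpha_{0,k}$ and $\beta^{(m)}_{0,k,j}$. Let $\beta_{\max}$ bound the sum of the parameters of each prior. Given label distributions $q$, the parameter step forms Dirichlet posteriors with
$$
\alpha_k=\alpha_{0,k}+\sum_n q(y_n=k),\qquad
\beta^{(m)}_{k,j}=\beta^{(m)}_{0,k,j}+\sum_n q(y_n=k)\mathbb 1(\check y^{(m)}_n=j). \tag{3}
$$
With $\bar\beta_k^{(m)}=\sum_j\beta^{(m)}_{k,j}$, these define *weights* and *scores*
$$
b^{(m)}_{k,j}=\psi(\beta^{(m)}_{k,j})-\psi(\bar\beta^{(m)}_k),\qquad
h_n(k)=\sum_{m:\,\check y_n^{(m)}\ne0}b^{(m)}_{k,\check y^{(m)}_n}. \tag{4}
$$
The mean-field label step is
$$
\ln q_{t+1}(y_n=k)=\mathbb E[\ln\pi_k]+h_n(k)+\eta\sum_{n'}\xi_{n,n'}\,q_t(y_{n'}=k)+\text{const}, \tag{5}
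$$
where $\xi_{n,n'}$ is $1$ for a must-link, $-1$ for a cannot-link, and $0$ otherwise.

### 3.2 Performance analysis

Theorem 2 of [1] bounds the error of $q_t$ through terms $Ke^{-U-\eta W_n}$, where $W_n$ is essentially the neighbor count in (2). Its failure probability includes the term
$$
KN\exp\Big(-\frac{MD_\gamma}{33|\ln\rho|}\Big),\qquad MD_\gamma=\min_{k\ne\ell}\mathrm{KL}(P_k\|P_\ell), \tag{6}
$$
which does not depend on the constraints. No sharper analysis of (5) can reach the exponent $I_n$, as the next result shows. All proofs are in Appendix A.

**Theorem 1.** *Let $K=2$, and let every annotator always answer and be correct with a fixed probability $p\in(1/2,1)$. Consider two data joined by a must-link and by no other constraint, so that $I_1=I_2=2B$. Run (5) with the true confusion matrices and equal class priors, starting from the unconstrained posteriors. As $M\to\infty$, uniformly over $\eta\ge0$ and $t\ge0$, the probability that $q_t$ favors the wrong class for at least one of the two data is at least*
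$$
e^{-(1+c_p+o(1))B},\qquad c_p=\max_{s\in[0,1]}\big(\phi_s(1,2)/B-s\big)<1.
$$
*The constant $c_p$ depends only on $p$, and $1+c_p\to25/16$ as $p\to1/2$.*

## 4 Constrained crowdsourcing

Call a connected component of the must-link graph a *block*. Let $\mathcal G$ be the graph on blocks in which two blocks are adjacent if a cannot-link joins them. Then $\mathcal F$ is the set of proper $K$-colorings of $\mathcal G$. Block $v$ contains $w_v$ data and has degree $d_v$. Put
$$
w(\mathcal S)=\sum_{v\in\mathcal S}w_v,\qquad \Delta=\max\{1,\max_v d_v/w_v\}.
$$
Call $\kappa>0$ *admissible* if
$$
\sum_{\mathcal S\ni v,\ \mathcal S\text{ connected}}K^{|\mathcal S|}e^{-\kappa w(\mathcal S)}\le1\qquad\text{for every block }v. \tag{7}
$$
By Lemma A1, $\kappa=\ln(eK\Delta)$ is always admissible.

We restrict $q$ to point masses on $\mathcal F$, and omit the class prior from the label step. That step should then maximize $h(\mathbf z)=\sum_nh_n(z_n)$ over $\mathcal F$. For $K\ge3$ this contains graph coloring, so it is NP-hard in the worst case. On crowdsourced scores, the following procedure solves it exactly with high probability.

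**Algorithm 1.** *Input:* responses, constraints, priors, initial weights, a search size $L$, and a number of iterations $T$. For $t=1,\dots,T$:

1. Compute the scores from the current weights. Let $\mathbf z$ give each block $v$ a label that maximizes $\sum_{n\in v}h_n(k)$.
2. Visit the edges of $\mathcal G$ in a fixed order. If $\mathbf z$ violates the current edge, list all relabelings of $\mathbf z$ on a connected set $\mathcal S$ that contains an endpoint of this edge and has $w(\mathcal S)\le L$. Among those satisfying this edge and all earlier ones, replace $\mathbf z$ by one of largest score. If there is none, go to step 3.
3. Set $\hat{\mathbf y}_t=\mathbf z$. Apply (3) and (4) with $q$ the point mass at $\hat{\mathbf y}_t$, and write $\mathbb E_t$ for the resulting posterior means.

### 4.1 Performance analysis

Call the weights *$\varepsilon$-accurate* if $|b^{(m)}_{k,j}-\ln\gamma^{*(m)}_{k,j}|\le\varepsilon$ for all $m,k,j$.

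**Theorem 2.** *Let all $\pi_k^*>0$, let $\kappa$ be admissible, and let $\nu\in(0,1)$. Put $\tau=\ln(7TMK^2/\nu)$ and take $L\ge8\ln(2N/\nu)/B$. Suppose that the initial weights, which may depend on the responses, are $\varepsilon_0$-accurate with probability at least $1-\nu_0$. Define recursively*
$$
\delta_t=\frac{2\kappa+3\bar\mu\varepsilon_{t-1}}{B},\qquad
\varepsilon_{q,t}=\frac1N\sum_ne^{-(1-\delta_t)I_n},
$$
$$
\epsilon^{(m)}_{k,j,t}=3\left[\sqrt{\frac{3\tau\gamma^{*(m)}_{k,j}}{N\mu_m\pi_k^*}}+\frac{\beta_{\max}+\tau/\kappa}{N\mu_m\pi_k^*}+\frac{2\varepsilon_{q,t}}{\pi_k^*}\right],\qquad
\varepsilon_t=\max_{m,k,j}\frac{\epsilon^{(m)}_{k,j,t}}{\gamma^{*(m)}_{k,j}}.
$$
*Assume $\delta_1\le3/4$ and $\varepsilon_1\le\varepsilon_0\le1/4$. Then these sequences are nonincreasing, and there is an event $\mathcal E$ of probability at least $1-\nu-\nu_0$ such that, for all $n$ and all $t\le T$,*
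$$
\Pr(\hat y_{t,n}\ne y_n,\ \mathcal E)\le e^{-(1-\delta_t)I_n}. \tag{8}
$$
*On $\mathcal E$, every $\hat{\mathbf y}_t$ satisfies all constraints, and*
$$
|\mathbb E_t[\pi_k]-\pi_k^*|\le2\varepsilon_{q,t}+\frac{\beta_{\max}+\tau/\kappa}{N},\qquad
|\mathbb E_t[\gamma^{(m)}_{k,j}]-\gamma^{*(m)}_{k,j}|\le\epsilon^{(m)}_{k,j,t}. \tag{9}
$$

This improves on Thm. 2 of [1] in four ways.

- By (2) and (8), the constraints multiply the exponent of the *probability* of error.
- There is no upper limit on $N$.
- No initial label estimates are required.
- The label error enters the confusion matrix bound without the factor $1/\mu_m$.

The range covered by [1] can be compared directly. For probability vectors, $\mathrm{KL}(p\|q)\le(4+2\ln\max_j p_j/q_j)(1-\sum_j\sqrt{p_jq_j})$ [16]. Summing over annotators gives $MD_\gamma\le(4+2|\ln\rho|)B$. Since $\rho\le1/2$, the term (6) is at least $KNe^{-0.24B}$. Thus [1] needs $\ln(KN)<0.24B$, and in that range $\kappa=1+0.24B$ is admissible for every constraint set. By (8), the probability that $\mathcal E$ holds and any label is wrong is at most $Ne^{-B/4}$, which is smaller than (6).

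**Corollary 3.** *Fix $K,\rho,\beta_{\max}$ and a constant $c$. Consider a sequence of problems with $\pi_k^*\ge1/c$, $\bar\mu\le cB$, and*
$$
B\to\infty,\qquad\ln\Delta=o(B),\qquad N\min_m\mu_m/\tau\to\infty.
$$
*Then the numerical conditions of Thm. 2 eventually hold with $\varepsilon_0=1/(6c)$, and for $2\le t\le T$,*
$$
\Pr(\hat y_{t,n}\ne y_n,\mathcal E)\le e^{-(1-o(1))I_n},\qquad
\frac1N\sum_n\Pr(\hat y_{t,n}\ne y_n,\mathcal E)\le R(\mathbf y)^{1-o(1)}.
$$
*Suppose also that $\sum_m\mu_m(\gamma^{*(m)}_{k,k}-\gamma^{*(m)}_{k,\ell})\ge\bar\mu/c$ for all $k\ne\ell$. Then applying (3) and (4) to the majority vote eventually gives such an initialization, with $\nu_0\le\nu$.*

The two bounds hold without the event $\mathcal E$ when $\nu+\nu_0$ is at most $e^{-I_n}$ and $R(\mathbf y)$, respectively. The next theorem shows that their exponents cannot be improved, even by estimators that know the annotators.

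**Theorem 4.** *Let $\kappa$ be admissible, let $\sigma=\sqrt{12\kappa\ln(e/\rho)/B}+3\kappa/B$, and let $\mathbf y\in\mathcal F$.*

*(a) For each $n$ there is $\mathbf z\in\mathcal F$ such that every estimator satisfies*
$$
\Pr\nolimits_{\mathbf y}(\hat y_n\ne y_n)+\Pr\nolimits_{\mathbf z}(\hat y_n\ne z_n)\ge e^{-(1+\sigma)I_n(\mathbf y)}.
$$

*(b) For each $p\in(0,1/2]$ there is a prior on $\mathcal F$, changing each label of $\mathbf y$ with probability at most $p$, under which every estimator has expected error rate at least $pR(\mathbf y)^{1+\sigma}$.*

*(c) If $2\kappa\le B$, the annotator parameters are known, and $R_*=\max_{\mathbf y\in\mathcal F}R(\mathbf y)$, then*
$$
\tfrac12R_*^{1+\sigma}\le\inf_{\hat{\mathbf y}}\max_{\mathbf y\in\mathcal F}\frac1N\sum_n\Pr\nolimits_{\mathbf y}(\hat y_n\ne y_n)\le R_*^{1-2\kappa/B}.
$$

For fixed $K$ and $\rho$, with $B\to\infty$ and $\ln\Delta=o(B)$, the minimax error rate is therefore $R_*^{1+o(1)}$. Without constraints this is the exponent of [5]. The condition $\ln\Delta=o(B)$ cannot be relaxed to $\ln\Delta=O(B)$ in the per-datum bound.

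**Proposition 5.** *There are problems with $K=3$, fixed $\rho$, $B\to\infty$ and $\ln\Delta=O(B)$, and a datum $n$, with the following property. For every estimator, some $\mathbf y\in\mathcal F$ has $I_n(\mathbf y)=2B$ and $\Pr_{\mathbf y}(\hat y_n\ne y_n)\ge e^{-(1+o(1))B}$.*

### 4.2 Choosing $L$

Algorithm 1 has no constraint weight to tune, and a lower estimate of $B$ suffices to choose $L$. By (7), each violated edge produces at most $2e^{\kappa L}$ candidates. They can be listed by growing sets one block at a time, at a cost per candidate polynomial in $\Delta$ and $\min\{L,N\}$. The rest of an iteration costs $O(NMK+N_C)$.

For the smallest $L$ allowed in Thm. 2,
$$
e^{\kappa L}=(2N/\nu)^{8\kappa/B}\le(2N/\nu)^3.
$$
The running time is thus polynomial in the input size, $T$ and $1/\nu$, on every input. Under Cor. 3, each violated edge produces only $(N/\nu)^{o(1)}$ candidates.

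### 4.3 Selecting instance-level constraints

Suppose now that the labels are i.i.d. with fixed probabilities $\omega_k>0$. A graph of pairs is chosen in advance, and the true relation is revealed on each pair. Let $g_n$ be the degree of datum $n$ in this graph.

**Theorem 6.** *(a) For every such graph, $\Delta\le\lceil\ln(N^2/\nu)/\min_k\omega_k\rceil$ with probability at least $1-\nu$.*

*(b) Fix $K\ge3$ and $\rho$, let $B\to\infty$, and put*
$$
J_n=\min_{k\ne\ell}\Big\{\mathrm{Ch}_{k\ell}+g_n\ln\frac1{1-\omega_k-\omega_\ell}\Big\}.
$$
*Uniformly over graphs and data, every estimator has $\Pr(\hat y_n\ne y_n)\ge e^{-(1+o(1))J_n}$. Moreover, $\mathbb E[e^{-(1-\delta)I_n}]\le e^{-(1-o(1))J_n}$ for every deterministic $\delta\to0$.*

By (a), the degree condition of Cor. 3 holds with probability at least $1-\nu$ on *every* query graph once $\ln\ln(N/\nu)=o(B)$. Under the other conditions of that corollary, Algorithm 1 then attains the Bayes exponent $J_n$ outside an event of probability $O(\nu+\nu_0)$.

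## 5 Examples

We report no numerical tests, but evaluate (1) in two simple cases.

**Must-links only.** A datum in a block of size $w$ has $I_n=w\min_{\ell\ne y_n}\mathrm{Ch}_{y_n\ell}$. Here $\kappa=\ln K/\min_vw_v$ is admissible. Theorem 4(c) is then sharp even for a weak crowd, provided that $B\min_vw_v\to\infty$.

**Two classes.** A label can change only together with its whole connected component in the constraint graph. On a path of $w$ data joined by cannot-links, $I_n\ge wB$, although the count $W_n$ of [1] is at most $2$. So for $K=2$ one query can double an exponent. For $K\ge3$, Thm. 6 shows that a query chosen in advance adds only a bounded amount to $J_n$.

## 6 Conclusions

We determined the minimax error exponent of crowdsourcing with pairwise constraints when $\ln\Delta=o(B)$, and gave an efficient algorithm that attains it with unknown annotators. Our results do not cover noisy constraints, or constraints selected from the responses. The exact exponent when $\ln\Delta$ is comparable to $B$ also remains open.

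## Appendix A. Technical proofs

### A.1 Supporting lemmata

Labelings in Lemmas A2–A5 are constant on blocks. The *support* $\mathcal D(\mathbf z)$ is the set of blocks on which $\mathbf z$ differs from $\mathbf y$, and $w(\mathbf z)=w(\mathcal D(\mathbf z))$. Recall that $\mathrm{Ch}(\mathbf y,\mathbf z)\ge Bw(\mathbf z)$. Let $\mathbf z^{\mathcal S}$ equal $\mathbf z$ on $\mathcal S$ and $\mathbf y$ elsewhere.

A *move* is a labeling in $\mathcal F$ with nonempty connected support. If $\mathbf z\in\mathcal F$ and $\mathcal S$ is a component of $\mathcal D(\mathbf z)$, then $\mathbf z^{\mathcal S}$ is a move. Indeed, on each edge it agrees at both ends with $\mathbf z$, or at both ends with $\mathbf y$.

Let $r_n$ be the number of answers to datum $n$. For $\varepsilon\in[0,1/4]$, call $\mathbf z$ *$\varepsilon$-competitive* if
$$
\sum_{n:\,z_n\ne y_n}\Big(\ln\frac{P_{z_n}(\check{\mathbf y}_n)}{P_{y_n}(\check{\mathbf y}_n)}+2\varepsilon r_n\Big)\ge0. \tag{10}
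$$
This event involves only the responses on the support of $\mathbf z$. Throughout this subsection, $\delta=(2\kappa+3\bar\mu\varepsilon)/B$.

**Lemma A1.** *The value $\kappa=\ln(eK\Delta)$ is admissible.*

*Proof.* Let $A_v^{(i)}$ be the sum in (7) restricted to $|\mathcal S|\le i$. We show by induction that $A_v^{(i)}\le1/\Delta$, starting from $A_v^{(0)}=0$. Removing $v$ from $\mathcal S$ leaves disjoint connected sets, each containing a neighbor of $v$. Index each of them by its first such neighbor. This gives
$$
A_v^{(i+1)}\le Ke^{-\kappa w_v}\prod_{u\sim v}(1+A_u^{(i)})\le Ke^{-\kappa w_v+d_v/\Delta}\le K(K\Delta)^{-w_v}\le1/\Delta.\qquad\square
$$

**Lemma A2.** *Let the weights be $\varepsilon$-accurate, and let $\mathbf z$ maximize $h$ subject to some subset of the edges of $\mathcal G$. Suppose that $\mathbf z$ agrees with $\mathbf y$ on every block outside $\mathcal S$ that is adjacent to $\mathcal S$. Then $\mathbf z^{\mathcal S}$ is $\varepsilon$-competitive.*

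*Proof.* Resetting $\mathbf z$ to $\mathbf y$ on $\mathcal S$ violates none of the imposed edges, so it cannot raise the score. Since $h$ is additive, $h(\mathbf z^{\mathcal S})\ge h(\mathbf y)$. By accuracy, each $h_n(z_n)-h_n(y_n)$ is at most the corresponding term of (10). $\square$

**Lemma A3.** *Put $G(\mathbf z)=\exp(-\mathrm{Ch}(\mathbf y,\mathbf z)+3\bar\mu\varepsilon w(\mathbf z))$. Then $\mathbf z$ is $\varepsilon$-competitive with probability at most $G(\mathbf z)$. If $z_n\ne y_n$, the probability that this occurs and annotator $m$ answers datum $n$ is at most $2\mu_mG(\mathbf z)$. If $\delta\le1$, then*
$$
\sum_{\text{moves }\mathbf z:\,z_n\ne y_n}G(\mathbf z)e^{\kappa w(\mathbf z)}\le e^{-(1-\delta)I_n}. \tag{11}
$$

*Proof.* For $s\in[0,1]$, bound the indicator of (10) by the exponential of $s$ times its left side. The expectation factors over pairs $(m,n)$ with $z_n\ne y_n$. For such a pair, put
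$$
a=\sum_j(\gamma^{*(m)}_{y_n,j})^{1-s}(\gamma^{*(m)}_{z_n,j})^s\le1,\qquad f=1-\mu_m+\mu_ma\ge a.
$$
Its factor is $f+\mu_ma(e^{2s\varepsilon}-1)\le fe^{3\varepsilon\mu_m}$, because $e^{2\varepsilon}-1\le3\varepsilon$. The product of $f$ over $m$ is $e^{-\phi_s(y_n,z_n)}$. Optimizing $s$ gives the first claim. Requiring an answer from $m$ replaces one factor by $\mu_me^{2s\varepsilon}a\le2\mu_mf$, which gives the second.

Every move in (11) has $\mathrm{Ch}(\mathbf y,\mathbf z)\ge(1-\delta)I_n+\delta Bw(\mathbf z)$. Its term is therefore at most $e^{-(1-\delta)I_n}e^{-\kappa w(\mathbf z)}$. At most $K^{|\mathcal S|}$ moves have support $\mathcal S$, so (7) gives (11). $\square$

Let $a_m(\mathbf z)$ count the data changed by $\mathbf z$ and answered by annotator $m$. Set also $a_0(\mathbf z)=w(\mathbf z)$ and $\mu_0=1$. Let $Z_m(\varepsilon)$ be the largest sum of $a_m$ over a family of $\varepsilon$-competitive moves with disjoint supports.

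**Lemma A4.** *Let $\delta\le1$ and $0\le m\le M$. With probability at least $1-e^{-\tau}$,*
$$
Z_m(\varepsilon)\le2\mu_m\sum_ne^{-(1-\delta)I_n}+\tau/\kappa.
$$

*Proof.* Put $X(\mathbf z)=(e^{\kappa a_m(\mathbf z)}-1)\mathbb 1(\mathbf z\text{ is }\varepsilon\text{-competitive})$. Over a maximizing family, $e^{\kappa Z_m}=\prod(1+X(\mathbf z))$. Expanding this product bounds $e^{\kappa Z_m}$ by the sum of $\prod X(\mathbf z)$ over *all* families of moves with disjoint supports. The factors in each such product are independent. Hence
$$
\mathbb E e^{\kappa Z_m}\le\prod_{\text{moves}}(1+\mathbb EX(\mathbf z))\le\exp\sum_{\text{moves}}\mathbb EX(\mathbf z).
$$
Since $e^{\kappa a_m}-1\le\kappa a_me^{\kappa w}$, Lemma A3 gives $\mathbb EX(\mathbf z)\le2\kappa\mu_mw(\mathbf z)G(\mathbf z)e^{\kappa w(\mathbf z)}$. Summing (11) over $n$ bounds the last exponent by $2\kappa\mu_m\sum_ne^{-(1-\delta)I_n}$. Markov's inequality completes the proof. $\square$

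**Lemma A5.** *Let $\delta\le3/4$. With probability at least $1-Ne^{-BL/8}$, steps 1 and 2 of Algorithm 1 return a maximizer of $h$ over $\mathcal F$, simultaneously for all $\varepsilon$-accurate weights.*

*Proof.* Call a connected set $\mathcal U$ *bad* if some $\varepsilon$-competitive labeling, not necessarily in $\mathcal F$, has support inside $\mathcal U$ of weight at least $w(\mathcal U)/2$. We have $(B-3\bar\mu\varepsilon)/2\ge\kappa+B/8$. By Lemma A3 and (7), a bad set of weight above $L$ exists with probability at most
$$
\sum_{\mathcal U:\,w(\mathcal U)>L}K^{|\mathcal U|}e^{-(\kappa+B/8)w(\mathcal U)}\le Ne^{-BL/8}.
$$
Assume that none exists. We show by induction that, after $i$ edges, the current labeling maximizes $h$ subject to those edges. This holds for $i=0$, and it persists when the new edge is already satisfied.

Suppose the current labeling $\mathbf z$ violates the $i$-th edge $\{u,v\}$. Among the maximizers subject to the first $i$ edges, choose $\mathbf z'$ so that the set $\mathcal S$ of blocks where it differs from $\mathbf z$ is smallest. This set meets $\{u,v\}$.

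Suppose a component of $\mathcal S$ avoids $\{u,v\}$, and exchange the values of $\mathbf z$ and $\mathbf z'$ on it. The modified $\mathbf z$ satisfies the first $i-1$ edges, so its score has not increased. The modified $\mathbf z'$ satisfies the first $i$ edges, and by additivity its score has not decreased. This contradicts the choice of $\mathbf z'$. As $u$ and $v$ are adjacent, $\mathcal S$ is connected.

Let $\mathcal U$ be the component of $\mathcal D(\mathbf z)\cup\mathcal D(\mathbf z')$ that contains $\mathcal S$. By Lemma A2, both $\mathbf z^{\mathcal U}$ and $(\mathbf z')^{\mathcal U}$ are $\varepsilon$-competitive. Their supports cover $\mathcal U$, so $\mathcal U$ is bad. Therefore $w(\mathcal S)\le w(\mathcal U)\le L$, and $\mathbf z'$ is among the listed candidates. The selected candidate is thus a maximizer. $\square$

Let $\mathrm{ov}(P,Q)=\sum_x\min\{P(x),Q(x)\}$. The two error probabilities of any test between $P$ and $Q$ sum to at least this overlap. Write $P_{\mathbf y}$ for the law of all responses under $\mathbf y$.

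**Lemma A6.** *For any $\mathbf z\ne\mathbf y$ and $C=\mathrm{Ch}(\mathbf y,\mathbf z)$,*
$$
\mathrm{ov}(P_{\mathbf y},P_{\mathbf z})\ge\exp\big(-C-\sqrt{8C\ln(e/\rho)}\big).
$$

*Proof.* Put $\lambda=\ln(P_{\mathbf z}/P_{\mathbf y})$, $\Phi(s)=-\ln\mathbb E_{\mathbf y}e^{s\lambda}$, and $Q_s=P_{\mathbf y}e^{s\lambda+\Phi(s)}$. Under $Q_s$, $\lambda$ is a sum of independent terms bounded in absolute value by $\Gamma=\ln(1/\rho)$. Its variance is $V(s)=-\Phi''(s)$ and its third central moment is $V'(s)$. Hence $|V'|\le2\Gamma V$.

Since $\Phi(0)=\Phi(1)=0$, the maximum $C>0$ is attained at an interior point $s$, where $\mathbb E_{Q_s}\lambda=0$. Taylor's formula towards the farther endpoint gives
$$
C\ge V(s)\int_0^{1/2}(\tfrac12-x)e^{-2\Gamma x}\,dx\ge\frac{V(s)}{8(1+\Gamma)}.
$$
The last step holds because the integrand is at least $\frac12\max\{0,1-2(1+\Gamma)x\}$. Finally, $\min\{P_{\mathbf y},P_{\mathbf z}\}\ge Q_se^{-C-|\lambda|}$. By Jensen's inequality, the overlap is at least $e^{-C-\sqrt{V(s)}}$. $\square$

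### A.2 Proof of Theorem 1

Let $x_i$ be the log-likelihood ratio of datum $i$, and $u_{i,t}$ its log-odds under $q_t$, both in favor of the true class. Then $u_{i,0}=x_i$, and (5) reads
$$
u_{1,t+1}=x_1+\eta\tanh(u_{2,t}/2),\qquad u_{2,t+1}=x_2+\eta\tanh(u_{1,t}/2).
$$
If $\eta\le B$, the event $\{x_1<-B\}$ makes $u_{1,t}<0$ for every $t$.

If $\eta>B$, put $a=\sqrt M$ and consider the event $\{x_1\le-a,\ x_2\le B\tanh(a/2)-a\}$. On it, $u_{1,t}\le-a$ implies $u_{2,t+1}\le-a$, which implies $u_{1,t+2}\le-a$. So at every iteration one of the two data is wrong.

The variables $x_1,x_2$ are independent sums of $M$ i.i.d. terms $\pm g$, where $g=\ln(p/(1-p))$. They satisfy
$$
-\ln\mathbb Ee^{-sx_i}=\phi_s=M\ln\frac{\cosh(g/2)}{\cosh((s-\frac12)g)}.
$$
By concavity, their mean $\phi'_0$ is at least $2B$, and so their minimum $-Mg$ is below $-2B$. For $\theta\in[-1,1]$, Cramér's theorem [17] therefore gives
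$$
\Pr\big(x_i\le(\theta+o(1))B\big)=e^{-(H(\theta)+o(1))B},\qquad H(\theta)=\sup_{s\in\mathbb R}(\phi_s/B-s\theta).
$$
Here $H(0)=1$. Also $H(1)=c_p$, since $\phi_s/B-s\le0$ outside $[0,1]$. The symmetry $\phi_s=\phi_{1-s}$ gives $H(-1)=1+c_p$. Both events thus have probability $e^{-(1+c_p+o(1))B}$, and neither depends on $\eta$ or $t$.

The continuous function $\phi_s/B-s$ vanishes at $0$ and is at most $1-s$, so $c_p<1$. As $p\to1/2$, $\phi_s/B\to4s(1-s)$ uniformly on $[0,1]$. Hence $c_p\to\max_s(3s-4s^2)=9/16$. $\square$

### A.3 Proof of Theorem 2 and Corollary 3

The map $\varepsilon_{t-1}\mapsto\varepsilon_t$ is nondecreasing, and $\varepsilon_1\le\varepsilon_0$. All the sequences are therefore nonincreasing. They are also deterministic.

Fix $m,k,j$, and write $\gamma=\gamma^{*(m)}_{k,j}$ and $\Lambda=N\mu_m\pi_k^*$. Among the data of true class $k$, let $O$ count those answered by $m$, and let $O_j$ count those answered with $j$. These are binomial with means $\Lambda$ and $\gamma\Lambda$. Both means exceed $3\tau$, because $\varepsilon_1\le1/4$. By the multiplicative Chernoff bound, each of
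$$
|O-\Lambda|\le\sqrt{3\tau\Lambda},\qquad|O_j-\gamma\Lambda|\le\sqrt{3\tau\gamma\Lambda} \tag{12}
$$
fails with probability at most $2e^{-\tau}$.

Let $\mathcal E$ be the event that all of the following hold:

- the initial weights are $\varepsilon_0$-accurate;
- (12) holds for all $m,k,j$;
- the conclusion of Lemma A5 holds for $\varepsilon_0$;
- the conclusion of Lemma A4 holds for $\varepsilon_0,\dots,\varepsilon_{T-1}$ and all $0\le m\le M$.

Its complement has probability at most
$$
\nu_0+\big(2MK+2MK^2+T(M+1)\big)e^{-\tau}+\nu/2\le\nu_0+\nu.
$$

We work on $\mathcal E$, and assume inductively that the weights entering iteration $t$ are $\varepsilon_{t-1}$-accurate.

*Labels.* By Lemma A5, $\hat{\mathbf y}_t$ maximizes $h$ over $\mathcal F$. By Lemma A2, each component of its support defines an $\varepsilon_{t-1}$-competitive move. An error at datum $n$ thus requires such a move that changes $y_n$. A union bound with Lemma A3 proves (8).

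These moves have disjoint supports. So the number of mislabeled data answered by annotator $m$ is at most
$$
Z_m(\varepsilon_{t-1})\le2\mu_mN\varepsilon_{q,t}+\tau/\kappa. \tag{13}
$$
For $m=0$ this bounds the total number of mislabeled data.

*Parameters.* By (3), $|\mathbb E_t[\pi_k]-\pi_k^*|\le(Z_0(\varepsilon_{t-1})+\beta_{\max})/N$, which gives the first part of (9). Put $\theta=\epsilon^{(m)}_{k,j,t}/(3\gamma)\le1/12$. Then (3), (12) and (13) yield
$$
|\beta^{(m)}_{k,j}-\gamma\Lambda|\le\theta\gamma\Lambda,\qquad|\bar\beta^{(m)}_k-\Lambda|\le\theta\Lambda.
$$
The posterior mean $\beta^{(m)}_{k,j}/\bar\beta^{(m)}_k$ is therefore within $2\theta\gamma/(1-\theta)\le3\theta\gamma$ of $\gamma$. This is the second part of (9).

Finally, $\ln x-1/x\le\psi(x)\le\ln x$ for $x>0$, and $1/(\gamma\Lambda)\le\theta^2$. Hence
$$
|b^{(m)}_{k,j}-\ln\gamma|\le\ln\frac{1+\theta}{1-\theta}+\frac1{\beta^{(m)}_{k,j}}\le\frac{2\theta+\theta^2}{1-\theta}\le3\theta\le\varepsilon_t.
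$$
This closes the induction and proves the theorem.

For Cor. 3, take $\kappa=\ln(eK\Delta)\ge1$. Then $\delta_1\le1/2+o(1)$, so eventually $\varepsilon_{q,1}\le e^{-B/4}$. It follows that $\varepsilon_1\to0$, and that $\delta_t\le\delta_2\to0$ for $t\ge2$. Jensen's inequality gives $\varepsilon_{q,t}\le R(\mathbf y)^{1-\delta_t}$.

It remains to treat majority voting. The inequality $1-\mu+\mu a\ge a^\mu$ gives $B\le\bar\mu\ln(1/\rho)$, so $\bar\mu\to\infty$. Consider a datum of class $k$ answered by annotator $m$. It is mislabeled only if, for some $\ell\ne k$, the other annotators favor $k$ over $\ell$ by at most one vote. This margin has mean at least $\bar\mu/c-1$ and variance at most $\bar\mu$. By Chebyshev's inequality, the conditional error probability is at most $u=K\bar\mu/(\bar\mu/c-2)^2\to0$.

The number $X$ of mislabeled data answered by $m$ is a sum of independent indicators, so $\mathbb Ee^X\le e^{2\mu_mNu}$. Thus $X\le2\mu_mNu+\tau$ except with probability $e^{-\tau}$. Repeat the parameter computation with this bound in place of (13). The resulting weights are $o(1)$-accurate with probability at least $1-\nu$. $\square$

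### A.4 Proof of Theorem 4

Put $\sigma_0=\sigma-3\kappa/B$. The singleton term of (7) gives $\kappa w_v\ge\ln2$ for every block. So every move has $\mathrm{Ch}(\mathbf y,\mathbf z)\ge B\ln2/\kappa$, and Lemma A6 yields
$$
\mathrm{ov}(P_{\mathbf y},P_{\mathbf z})\ge e^{-(1+\sigma_0)\mathrm{Ch}(\mathbf y,\mathbf z)}. \tag{14}
$$
Restricting a labeling to one component of its support cannot increase $\mathrm{Ch}$. Hence the minimum in (1) is attained by a move $\mathbf z^n$, whose support we denote by $\mathcal S_n$. Applying (14) to this move proves (a).

For (b), say that two sets *touch* if they intersect or are adjacent. Scan the data in nondecreasing order of $I_n$. Select $n$ if $\mathcal S_n$ touches no previously selected support. Each datum $n'$ can then be assigned to a selected $n$ such that $I_n\le I_{n'}$ and $\mathcal S_{n'}$ touches $\mathcal S_n$.

If a connected set $\mathcal S$ touches $\{v\}$, then $\mathcal S\cup\{v\}$ is connected, and at most two sets have the same union with $\{v\}$. Since $K\ge2$, (7) bounds the sum of $e^{-\kappa w(\mathcal S)}$ over such sets by $e^{\kappa w_v}$. Each of these bounds is at least $2$, so their sum over $v\in\mathcal S_n$ is at most their product. Therefore
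$$
\sum_{\text{connected }\mathcal S\text{ touching }\mathcal S_n}e^{-\kappa w(\mathcal S)}\le e^{\kappa w(\mathcal S_n)}. \tag{15}
$$
If $n'$ is assigned to $n$, the inequalities $I_i\ge Bw(\mathcal S_i)$ give
$$
(1+\sigma)I_{n'}\ge(1+\sigma_0)I_n+\kappa w(\mathcal S_n)+2\kappa w(\mathcal S_{n'}).
$$
A set $\mathcal S$ equals $\mathcal S_{n'}$ for at most $w(\mathcal S)$ data $n'$. Also $w(\mathcal S)e^{-\kappa w(\mathcal S)}\le1/(e\kappa)\le w(\mathcal S_n)$. Together with (15), this gives
$$
\sum_{n'\text{ assigned to }n}e^{-(1+\sigma)I_{n'}}\le w(\mathcal S_n)e^{-(1+\sigma_0)I_n}. \tag{16}
$$

Define the prior by applying each selected move independently with probability $p$. The selected supports do not touch, so the result lies in $\mathcal F$. Condition on all choices except the one for $\mathbf z^n$. Estimating any label in $\mathcal S_n$ is then a test between two laws with overlap $\mathrm{ov}(P_{\mathbf y},P_{\mathbf z^n})$. By (14), it fails with probability at least $pe^{-(1+\sigma_0)I_n}$. Summing and using (16) and Jensen's inequality, the expected error rate is at least
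$$
\frac pN\sum_{n'}e^{-(1+\sigma)I_{n'}}\ge pR(\mathbf y)^{1+\sigma}.
$$

The lower bound in (c) is (b) with $p=1/2$. For the upper bound, maximize the true likelihood over $\mathcal F$. Then apply Lemmas A2 and A3 with $\varepsilon=0$, followed by Jensen's inequality. $\square$

### A.5 Proof of Proposition 5

Let every annotator always answer, giving the true class with probability $1/2$ and each other class with probability $1/4$. Then $B$ is a constant multiple of $M$. By symmetry, $\mathrm{Ch}$ equals $B$ times the Hamming distance.

Join datum $n$ by cannot-links to $D=4^{M+1}$ leaves, so that $\ln\Delta=O(B)$. For $i\in\{1,2\}$ and $j\in[D]$, let $\mathbf y^{i,j}$ give class $i$ to the center, class $3-i$ to leaf $j$, and class $3$ to the other leaves. Changing the center forces at least one leaf to change, and one leaf suffices. Thus $I_n(\mathbf y^{i,j})=2B$.

Choose $i$ and $j$ uniformly, and let $Q_i$ be the law of the leaf responses given $i$. Its density with respect to $P_3^{\otimes D}$ is an average of $D$ independent likelihood ratios, each with mean $1$ and bounded by $4^M$. This density has variance at most $1/4$, so $Q_i$ is within total variation $1/4$ of $P_3^{\otimes D}$. Hence $\mathrm{ov}(Q_1,Q_2)\ge1/2$. By Lemma A6, the average error at the center is at least
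$$
\tfrac12\mathrm{ov}(P_1\otimes Q_1,P_2\otimes Q_2)\ge\tfrac12\mathrm{ov}(P_1,P_2)\,\mathrm{ov}(Q_1,Q_2)\ge e^{-(1+o(1))B}.\qquad\square
$$

### A.6 Proof of Theorem 6

(a) Let $\Delta_0$ be the stated bound. Explore the block $v$ of datum $n$ by revealing, one at a time, the labels of unrevealed neighbors of the members found so far. Each step finds a new member with conditional probability at least $\min_k\omega_k$. A run of $\Delta_0$ failures thus starts at a given step with probability at most $\nu/N^2$.

With probability at least $1-\nu$, no such run occurs for any starting datum and step. The failures in the exploration of $v$ form at most $w_v$ runs, and every block adjacent to $v$ contains a failure. Hence $d_v\le w_v\Delta_0$.

(b) Let $k,\ell$ attain $J_n$, and give the estimator all labels except $y_n$. With probability $(1-\omega_k-\omega_\ell)^{g_n}$, no neighbor of $n$ has class $k$ or $\ell$. In that case $y_n=k$ and $y_n=\ell$ produce identical constraints. The conditional error is then at least $\min\{\omega_k,\omega_\ell\}\,\mathrm{ov}(P_k,P_\ell)$, and Lemma A6 gives the lower bound.

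For the upper bound, let $X_{k\ell}\sim\mathrm{Bin}(g_n,\omega_k+\omega_\ell)$ count the neighbors of $n$ in class $k$ or $\ell$. Changing $y_n$ from $k$ to $\ell$ forces all of them to change. So on $\{y_n=k\}$ we have $I_n\ge\min_{\ell\ne k}\max\{\mathrm{Ch}_{k\ell},BX_{k\ell}\}$. For large $B$,
$$
(1-\delta)\max\{\mathrm{Ch}_{k\ell},BX_{k\ell}\}\ge(1-\delta-B^{-1/2})\mathrm{Ch}_{k\ell}+\sqrt B\,X_{k\ell}.
$$
Taking expectations,
$$
\mathbb Ee^{-(1-\delta)I_n}\le\sum_{k\ne\ell}e^{-(1-\delta-B^{-1/2})\mathrm{Ch}_{k\ell}}\big(1-\omega_k-\omega_\ell+e^{-\sqrt B}\big)^{g_n}.
$$
The numbers $1-\omega_k-\omega_\ell$ are fixed in $(0,1)$, and $J_n\ge B\to\infty$. The right side is therefore at most $e^{-(1-o(1))J_n}$, uniformly in $g_n$. $\square$
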